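\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newtheorem*{mainlemma}{Main Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf Successive Difference Substitution Based on Unimodular Matrices and Memoryless Detection of All Integer Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
In two variables, successive difference substitution is Euclid's subtractive algorithm. In more variables it need not converge, and Yao's remedy by column stochastic matrices gives up integrality. For every $n$ we construct a finite set of nonnegative unimodular matrices whose cones cover $\R^n_+$, with overlaps allowed. Every expansion of a nonzero nonnegative vector by these matrices converges and finds a basis of its integer relations in finitely many steps. If there is no relation, the convergence is strong. This gives, in every dimension, a memoryless continued fraction algorithm with finitely many branches that has these properties for every input.

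As a substitution method, the set terminates on all positive definite forms. With an added descent rule, it decides nonnegativity on $\N^n$ for all integer polynomials of degree at most two. It also gives a finite inductive proof for every form that some set of rational linear substitutions can prove. The matrices are computable, but the construction is not a practical one.

\medskip
\noindent{\bf Keywords:} successive difference substitution, unimodular matrix, multidimensional continued fraction, integer relation, strong convergence, termination

\noindent{\bf MSC(2020):} 11J70, 11Y65, 68V15, 26D05

\section{Introduction}

Difference substitution proves an inequality $f\ge0$ on $\R^n_+$ by ordering the variables, passing to their successive differences, and inspecting the signs of the new coefficients. Yang \cite{Yang} iterated this step and obtained the method of successive difference substitution (SDS). Its matrices are the row permutations of the matrix $A_n$ below. Their infinite products need not shrink the orthant to a ray, and the method can run forever on a positive definite form. Yao \cite{Yao} removed this defect by replacing $A_n$ with $T_n$:
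\[
A_n=\begin{bmatrix}1&1&\cdots&1\\0&1&\cdots&1\\\vdots&\ddots&\ddots&\vdots\\0&\cdots&0&1\end{bmatrix},
\qquad
T_n=A_n\,{\rm diag}\Bigl(1,\frac12,\dots,\frac1n\Bigr).
\]
The price is arithmetic. The matrix $T_n$ does not preserve the integer lattice, and many rational points never become vertices of the subdivision. For instance, $A_2$ proves $(2x_1-x_2)^2\ge0$ and $T_2$ does not.

For $n=2$ there is no need to choose. Yang's substitution is then Euclid's algorithm, which always converges, stops on commensurable pairs, and approximates all other pairs strongly. We ask whether some finite set of substitution matrices does the same in $n$ variables.

This is an old question about multidimensional continued fractions, and Yang's substitution is in fact the algorithm of Poincar\'e \cite{Poincare,Nogueira}. The classical algorithms are \emph{memoryless}: each step depends only on the current remainder. There are good ones for $n=3$ \cite{Brentjes,CLL}, and convergence in direction can be had for all $n$ \cite{Panti}. However, the computations in \cite{BST} indicate that in high dimension the classical algorithms lose strong convergence even for typical vectors. Ferguson and Forcade \cite{FF} gave the first algorithm that detects integer relations in every dimension. It and its successors \cite{HJLS,FBA} are not memoryless, since they carry a real matrix recording the geometry of the current basis. We know of no earlier memoryless algorithm with finitely many branches that, in arbitrary dimension, finds all relations or converges strongly on every independent vector. We construct one that does both.

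\begin{definition}
A \emph{substitution set} is a finite set $\Omega$ of invertible nonnegative $n\times n$ matrices whose cones $R\,\R^n_+$ $(R\in\Omega)$ cover $\R^n_+$. The cones may overlap. The set is \emph{unimodular} if it lies in $GL_n(\Z)$. An \emph{expansion} of $x\in\R^n_+$ is a sequence $R_1,R_2,\dots$ in $\Omega$ such that, with $M_m=R_1\cdots R_m$, all the remainders $x^{(m)}=M_m^{-1}x$ are nonnegative.
\end{definition}

Every $x\in\R^n_+$ has an expansion. Indeed, number the matrices and always take the first one whose cone contains the current remainder. This is a memoryless algorithm with finitely many branches.

Call a row vector \emph{mixed} if its entries are neither all positive nor all negative. Equivalently, it vanishes at some nonzero point of $\R^n_+$. Our results rest on the following estimate.

\begin{mainlemma}
For every $n\ge2$ one can compute a unimodular substitution set $\Omega_n$, a level in $\{1,\dots,n\}$ for each of its matrices, and a constant $C$, with the following property. Let $M$ be a product of matrices of $\Omega_n$ with $\nu$ factors of level $n$. If $v$ is a real row vector and $vM$ is mixed, then
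\[
\|vM\|_\infty\le C\,2^{-\nu}\|v\|_\infty .
\]
\end{mainlemma}

Write $s(u)$ for the sum of the coordinates of $u$, and let $\Delta_n=\{x\in\R^n_+:s(x)=1\}$. The \emph{rank} of $x$ is the dimension of the $\Q$-span of its coordinates. It equals the dimension of the smallest rational subspace containing $x$. An \emph{integer relation} for $x$ is an integer row vector $v$ with $vx=0$. The main results are the following.

\begin{theorem}
Let $x\in\Delta_n$ have rank $r$, and take any expansion of $x$ by $\Omega_n$.

$1^\circ$ Every column $u$ of every $M_m$ satisfies $\|u-s(u)x\|_\infty\le C$. For each of the $n$ columns, $u/s(u)\to x$ as $m\to\infty$.

$2^\circ$ For each of the first $r$ columns, $u-s(u)x\to0$. In particular, if $r=n$, this holds for all columns; that is, the expansion is strongly convergent.

$3^\circ$ For all large $m$, the first $r$ coordinates of $x^{(m)}$ are positive and the others are zero. The last $n-r$ rows of $M_m^{-1}$ are then a basis of the lattice of integer relations for $x$.

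Moreover, every infinite sequence in $\Omega_n$ is an expansion of exactly one $x\in\Delta_n$, and the rank of $x$ is the largest level that occurs infinitely often.
\end{theorem}

A form is \emph{PSD} if it is nonnegative on $\R^n_+$, and \emph{PD} if it is positive on $\R^n_+\setminus\{0\}$. We put $\N=\{0,1,2,\dots\}$.

\begin{theorem}
Use $\Omega_n$ as the substitution set.

$1^\circ$ Every PD form is positively terminating. A form is negatively terminating iff it is not PSD {\rm(Definition 3.1)}.

$2^\circ$ If a form is positively terminating for some substitution set with rational entries, then it belongs to a finite inductive family for $\Omega_n$ {\rm(Definition 3.2)}. Every member of such a family is PSD.

$3^\circ$ The algorithm DSDS {\rm(Section 4.3)} halts on every $f\in\Z[x_1,\dots,x_n]$ of degree at most two, and decides whether $f\ge0$ on $\N^n$. In particular, it decides whether an integer quadratic form is PSD.
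\end{theorem}

Parts $2^\circ$ and $3^\circ$ add infinite descent to the usual stopping rule. Some addition is necessary: for $n\ge3$, no unimodular set and no column stochastic set is positively terminating on all squares of integer linear forms (Proposition 5.1).

Section 2 constructs $\Omega_n$ and proves the Main Lemma. Section 3 collects the notions of difference substitution that we need. Section 4 proves the theorems and states the algorithm. Section 5 compares $\Omega_n$ with the earlier substitutions.

\section{The Admissible Matrix and the Proof of the Main Lemma}

Measuring convergence by a norm on the hyperplane $vx=0$ is a standard device; see \cite{Lagarias,AD,CLL}. Our norm has geometrically increasing weights, which resemble those in the exchange rules of \cite{HJLS,FBA}. Here the weights take the place of memory. At each step we insert at least one new, very good vector at the front of the basis. This pushes the other active vectors into positions of larger weight, so they become small in the norm without having to improve.

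\subsection{The admissible matrix}

Fix $n$ and put
\[
C_k=304^{k-1},\qquad W=24\,C_n,\qquad \varepsilon=\frac{12}{W}=\frac1{2C_n},\qquad w_j=W^j .
\]
For a row vector $v$ and a column vector $u$ let
\[
\|v\|_{(k)}=\max_{j\le k}\frac{|v_j|}{w_j},\qquad \|v\|=\|v\|_{(n)},\qquad |u|=\sum_j w_j|u_j|.
\]
Thus $|vu|\le\|v\|\,|u|$. We identify $\R^p$ with the span of $e_1,\dots,e_p$.

\begin{definition}
A nonnegative matrix $R\in GL_n(\Z)$ is \emph{admissible of level $p$} if there is a nonzero $y\in\N^n\cap\R^p$ such that:
\begin{enumerate}
\item[\rm(A1)] the first $p$ columns of $R$ lie in $\R^p$, and for $j>p$ the $j$th column is $e_j+w_jy$;
\item[\rm(A2)] whenever $vR$ is mixed, $\|vR\|_{(p)}\le\varepsilon\|v\|$ and $|vy|\le7\|v\|$;
\item[\rm(A3)] every column after the first has at least two nonzero entries.
\end{enumerate}
\end{definition}

To find such matrices we need a refinement of Kronecker's theorem. It supplies a basis close to a given line, with a control on the relative lengths of the basis vectors.

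\begin{lemma}\label{basis}
Let $\Lambda$ be a full lattice in a normed space $V$ of dimension $r$. Let $x\in V$ lie in no proper subspace spanned by lattice vectors. For every $\eta>0$ there are a basis $a_1,\dots,a_r$ of $\Lambda$ and numbers $t_1,\dots,t_r>0$ such that $x$ is a combination of the $a_i$ with positive coefficients and
\[
|a_i-t_ix|\le \eta\,\frac{t_i}{t_1+\dots+t_r}\qquad(1\le i\le r).
\]
\end{lemma}

\begin{proof}
The case $r=1$ is trivial, so let $r\ge2$. All norms on $V$ are equivalent, so we may assume that the norm is Euclidean and $|x|=1$. Write $u=q(u)x+\bar u$ with $\bar u\perp x$.

Put $K=2^{(r-1)/2}$. Fix a subdivision of $\R^r_+$ into finitely many unimodular cones, each meeting $\Delta_r$ in a set of $\ell^1$-diameter at most $1/(2rK)$. It exists because every rational fan has a unimodular refinement \cite[\S2.6]{Fulton}. Let $G$ be the largest coordinate sum of a generator of these cones, and let $\eta_0=\eta/(3rG^2)$.

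By Kronecker's theorem, the vectors $\bar u$ with $u\in\Lambda$ are dense in $x^\perp$. Hence every lattice vector is a sum of lattice vectors with $|\bar u|<\eta_0$, and there are $r$ independent vectors of this kind. Choose $T$ so large that they have length less than $2\eta_0$ in the Euclidean norm
\[
|u|_T^2=q(u)^2/T^2+|\bar u|^2 .
\]
Let $c_1,\dots,c_r$ be an LLL-reduced basis for this norm, and let $h$ be the distance from $c_r$ to the span $F$ of $c_1,\dots,c_{r-1}$. Then $|c_i|_T\le Kh$ for all $i$ \cite[(1.7)]{LLL}. Every lattice vector outside $F$ has length at least $h$, so $h<2\eta_0$.

We have $x\notin F$. After changing the sign of $c_r$ if necessary, $\tau x\in c_r+F$ for some $\tau>0$. Then $\tau/T=|\tau x|_T\ge h$. Cut $c_r+F$ into lattice parallelepipeds with edges $c_1,\dots,c_{r-1}$, and cut each of them into $(r-1)!$ simplices by ordering the coordinates. The vertices $c_1',\dots,c_r'$ of a simplex containing $\tau x$ form a basis of $\Lambda$, and
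\[
|c_k'-\tau x|_T\le rKh,\qquad \tau x=\sum_k\theta_kc_k'\quad\text{with }\theta\in\Delta_r .
\]

Let $g^1,\dots,g^r$ generate a cone of the fixed subdivision that contains $\theta$. Put $m_i=s(g^i)\in[1,G]$ and $a_i=\sum_kg^i_kc_k'$. The $a_i$ form a basis of $\Lambda$, and $x$ is a nonnegative combination of them. No coefficient is zero, by the hypothesis on $x$. Moreover
\[
a_i-m_i\tau x=m_i\sum_k\Bigl(\frac{g^i_k}{m_i}-\theta_k\Bigr)(c_k'-\tau x),
\]
so $|a_i-m_i\tau x|_T\le m_ih/2$. With $t_i=q(a_i)$ this gives
\[
|a_i-t_ix|=|\bar a_i|\le G\eta_0,\qquad |t_i-m_i\tau|\le m_ihT/2\le m_i\tau/2 .
\]
Thus $\tau/2\le t_i\le3G\tau/2$, and $t_i/(t_1+\dots+t_r)\ge1/(3rG)$. The choice of $\eta_0$ completes the proof.
\end{proof}

\begin{lemma}\label{local}
Every nonzero $x\in\R^n_+$ has a neighborhood in $\R^n_+$ that is covered by the cones of finitely many admissible matrices.
\end{lemma}

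\begin{proof}
Normalize $|x|=1$. Let $S$ be the support of $x$, let $p=\max S$, and let $\sigma=\min_{j\in S}x_j\le1$. Let $V\subset\R^S$ be the smallest rational subspace containing $x$, and let $r=\dim V$.

\emph{Step 1: a basis of $V$.} Choose an integer $N\ge7/\sigma$. Apply Lemma \ref{basis} to $V\cap\Z^n$ with $\eta=1/(2N)$. Put
\[
t=t_1+\dots+t_r,\qquad y=N(a_1+\dots+a_r).
\]
Since $t_i\ge|a_i|-\eta\ge W-1$, we have $t\ge1$. Also
\begin{equation}\label{ay}
|a_i-t_ix|\le\frac{t_i}{2Nt},\qquad |y-Ntx|\le\frac12 .
\end{equation}

\emph{Step 2: a triangular complement.} Let $J$ be the set of $j\in S$ such that $e_j$ is not in the span of $V$ and the $e_i$ with $i\in S$, $i<j$. The $e_j$ with $j\in J$ give a basis of $\R^S/V$. Since $x\in V$ and $x_p\neq0$, we have $p\notin J$.

These $e_j$ generate a sublattice of finite index in $(\Z^S+V)/V$. By the Hermite normal form, the larger lattice has a basis represented by vectors
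\[
\beta_j=\sum_{i\in J,\ i\le j}c_{ij}e_i\quad(j\in J),\qquad 0\le c_{ij}\le1 .
\]
Thus $|\beta_j|\le2w_j$. Each coset $\beta_j+V$ contains an integer vector
\[
b_j=\beta_j+\sum_i\theta_{ij}a_i,\qquad 0\le\theta_{ij}<1 .
\]
For $j\notin S$ put $b_j=\beta_j=e_j$ and $\theta_{ij}=0$. Let $I$ be the union of $J$ and the complement of $S$. The $a_i$ together with the $b_j$ $(j\in I)$ form a basis of $\Z^n$.

\emph{Step 3: the matrices.} For $j\in I$ put
\[
u_j=\pm b_j+w_jy,
\]
where the sign is arbitrary for $j\in J$ and is $+$ for $j\notin S$. For each choice of signs, let $R$ have the columns $a_1,\dots,a_r$, followed by the $u_j$ in increasing order of $j$. Then $R\in GL_n(\Z)$. The set $I$ contains every $j>p$, so (A1) holds.

Put $q_j=w_jNt\pm\sum_i\theta_{ij}t_i$. By \eqref{ay},
\begin{equation}\label{uj}
\tfrac12w_jNt\le q_j\le\tfrac32w_jNt,\qquad |u_j-q_jx|\le2w_j+\eta+\tfrac12w_j\le3w_j .
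\end{equation}
Since $N\sigma\ge7$, the bounds \eqref{ay} and \eqref{uj} show that all columns are strictly positive on $S$. Outside $S$, their only nonzero entries are the entries $1$ coming from $b_j=e_j$. So $R$ and $y$ are nonnegative. Condition (A3) is clear when $|S|\ge2$. It also holds when $|S|=1$, since then $r=1$ and $J$ is empty.

\emph{Step 4: the estimates.} By \eqref{ay} and \eqref{uj}, each column has the form $qx+d$ with $q>0$ and $|d|\le6q/(Nt)$. The same is then true of every nonzero point of the cone of $R$. If $vR$ is mixed, then $v$ vanishes at such a point. Hence $|vx|\le6\|v\|/(Nt)$, and therefore
\[
|va_i|\le\|v\|,\qquad |vy|\le7\|v\|,\qquad |vu_j|\le12\,w_j\|v\| .
\]
Now let $j\in I$ and $j<p$. Exactly $r$ indices are missing from $I$, and $p$ is one of them. So at most $r-1$ of them are below $j$, and $u_j$ stands in a position at least
\[
r+j-(r-1)=j+1 .
\]
The weight of that position is at least $Ww_j$. Hence $\|vR\|_{(p)}\le(12/W)\|v\|$, which completes (A2).

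\emph{Step 5: the covering.} Write a point $x'\in\R^n_+$ near $x$ as $\sum_i\alpha_ia_i+\sum_{j\in I}\gamma_jb_j$. The $\alpha_i$ are near fixed positive numbers, the $\gamma_j$ are near $0$, and $\gamma_j=x_j'\ge0$ for $j\notin S$. Choose the signs in Step 3 to be those of the $\gamma_j$. Then
\[
x'=\sum_{j\in I}|\gamma_j|\,u_j+\sum_i\Bigl(\alpha_i-N\sum_{j\in I}w_j|\gamma_j|\Bigr)a_i ,
\]
and all the coefficients are nonnegative.
\end{proof}

Since $\Delta_n$ is compact, the cones of finitely many admissible matrices cover $\R^n_+$. Let $\Omega_n$ be such a set, with a level $p$ and a vector $y$ fixed for each member. Admissibility of a given triple $(R,p,y)$ and the covering property are both decidable by linear programming. So $\Omega_n$ can be found by enumeration.

\subsection{Proof of the Main Lemma}

A matrix of level $p<n$ contracts only the first $p$ entries of $v$. We must show that its effect on the other entries does not accumulate.

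Call $v$ \emph{$k$-mixed} if $(v_1,\dots,v_k)$ is mixed. Let $R$ have level $p\le k$, and suppose that $vR$ is $k$-mixed. The first $k$ columns of $R$ lie in $\R^k$, so $v$ is $k$-mixed too. Applying (A2) to $(v_1,\dots,v_k,0,\dots,0)$ gives
\begin{equation}\label{trunc}
\|vR\|_{(p)}\le\varepsilon\|v\|_{(k)},\qquad |vy|\le7\|v\|_{(k)} .
\end{equation}

\begin{lemma}\label{growth}
Let $R_1,\dots,R_m$ be admissible, with levels $p_i\le k$ and vectors $y_i$. Suppose that $\nu$ of them have level $k$. Put $v^0=v$, $v^i=v^{i-1}R_i$ and $\delta_i=v^{i-1}y_i$. If $v^m$ is $k$-mixed, then
\[
\|v^m\|_{(k)}\le C_k2^{-\nu}\|v\|_{(k)},\qquad |\delta_1+\dots+\delta_m|\le18\,C_k\|v\|_{(k)} .
\]
\end{lemma}

\begin{proof}
We use induction on $k$. If $\|v\|_{(k)}=0$, both left sides vanish, so we may assume $\|v\|_{(k)}=1$. Every $v^i$ is $k$-mixed, so \eqref{trunc} applies at every step. Put $z^i_j=v^i_j/w_j$. By (A1),
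\begin{equation}\label{shift}
z^i_j=z^{i-1}_j+\delta_i\qquad\text{for all }j>p_i .
\end{equation}
The point is that the increment does not depend on $j$.

\emph{Step 1: the first inequality when $\nu=0$.} For $k=1$ the product is empty, so let $k\ge2$. Let $l$ be the largest index for which $v^l$ is $(k-1)$-mixed, or $l=0$ if there is none. The induction hypothesis bounds $\|v^l\|_{(k-1)}$ by $C_{k-1}$. Together with \eqref{shift}, it bounds $|z^l_k|$ by $1+18C_{k-1}$. So
\[
\|v^l\|_{(k)}\le B:=19\,C_{k-1} .
\]
If $l=m$ we are done. Otherwise \eqref{trunc} and \eqref{shift} give $\|v^{l+1}\|_{(k)}\le8B$.

Replacing $v$ by $-v$ if necessary, we may assume that the first $k-1$ entries of $v^{l+1}$ are positive. They remain positive at all later steps, so $\delta_i\ge0$ for $i\ge l+2$. Since $v^m$ is $k$-mixed, $z^m_k\le0$. By \eqref{shift},
\[
-8B\le z^{l+1}_k\le z^{l+2}_k\le\dots\le z^m_k\le0,
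\qquad\text{and so}\qquad \delta_{l+2}+\dots+\delta_m\le8B .
\]
Let $H=\max_{l<i\le m}\|v^i\|_{(k)}$, and fix $j<k$. The positive number $z^i_j$ is at most $8B$ for $i=l+1$. At each later step it either becomes at most $\varepsilon H$, when $p_i\ge j$, or increases by $\delta_i$. Hence it never exceeds $\max(8B,\varepsilon H)+8B$. It follows that
\[
H\le\max(8B,\varepsilon H)+8B .
\]
Since $\varepsilon\le1/2$, we obtain $H\le16B=C_k$.

\emph{Step 2: the general case.} The $\nu$ factors of level $k$ divide the other factors into blocks $X_0,\dots,X_\nu$, some of which may be empty. By Step 1, each block multiplies $\|\cdot\|_{(k)}$ by at most $C_k$. By \eqref{trunc}, each factor of level $k$ multiplies it by at most $\varepsilon\le1/(2C_k)$. So this norm is at most $2^{-a}$ at the start of $X_a$ and at most $C_k2^{-a}$ at its end. This proves the first inequality.

By \eqref{shift}, the sum of the $\delta_i$ over $X_a$ equals the change of $z_k$ over that block. Its absolute value is at most $(C_k+1)2^{-a}$. The factor of level $k$ that follows $X_a$ has $|\delta_i|\le7C_k2^{-a}$. The total is at most $2(8C_k+1)\le18C_k$.
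\end{proof}

The case $k=n$ is the Main Lemma, with $C=C_nW^{n-1}$.

\section{Preliminary Notions of Difference Substitution}

Let $X=(x_1,\dots,x_n)^T$. The first definition follows \cite{Yang,Yao}.

\begin{definition}
For a substitution set $\Omega$, let ${\rm SDS}^{(m)}(f)$ be the set of all forms $f(R_1\cdots R_mX)$ with $R_i\in\Omega$. The form $f$ is \emph{positively terminating} if, for some $m$, all members of ${\rm SDS}^{(m)}(f)$ have nonnegative coefficients. It is \emph{negatively terminating} if, for some $m$, some member is negative at $(1,\dots,1)^T$.
\end{definition}

\begin{definition}
A set $\mathcal G$ of forms of the same degree is an \emph{inductive family} for $\Omega_n$ if $g(e_i)\ge0$ for all $g\in\mathcal G$ and all $i$, and each $g(RX)$ with $g\in\mathcal G$, $R\in\Omega_n$ is a nonnegative linear combination of members of $\mathcal G$.
\end{definition}

Unimodular substitutions preserve integer points, so they support proofs by infinite descent.

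\begin{lemma}\label{descent}
Let $\mathcal G$ be a set of polynomials that are nonnegative at all points $ke_i$ with $k\in\N$. Suppose that whenever $g\in\mathcal G$, $R\in\Omega_n$, $x\in\N^n$ and $g(Rx)<0$, some $h\in\mathcal G$ has $h(x)<0$. Then every member of $\mathcal G$ is nonnegative on $\N^n$.
\end{lemma}

\begin{proof}
Otherwise choose $g\in\mathcal G$ and $x'\in\N^n$ with $g(x')<0$ and $s(x')$ minimal. Write $x'=Rx$ with $R\in\Omega_n$ and $x\ge0$. Then $x\in\N^n$, and some $h\in\mathcal G$ is negative at $x$. By minimality, $s(x)\ge s(Rx)$. So every column of $R$ that $x$ uses has coordinate sum $1$. By (A3), only the first column can have this property. Hence $x'$ has the form $ke_i$, a contradiction.
\end{proof}

The Main Lemma also shows that an integer linear form has only finitely many mixed descendants. We use this as follows.

\begin{lemma}\label{chambers}
Let $\mathcal A_0$ be a finite set of nonzero integer row vectors. Then $\R^n_+$ can be divided into finitely many closed rational polyhedral cones of dimension $n$, called \emph{chambers}, such that:

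$1^\circ$ no member of $\mathcal A_0$ vanishes in the interior of a chamber;

$2^\circ$ for each chamber $\Gamma$ and each $R\in\Omega_n$, the cone $R\Gamma$ lies in one chamber.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of all mixed vectors $vM$, where $v\in\mathcal A_0$ and $M$ is a product, possibly empty, of matrices of $\Omega_n$. These are integer vectors of bounded norm, so $\mathcal A$ is finite. Cut $\R^n_+$ by the hyperplanes $vx=0$ with $v\in\mathcal A$. A vector that is not mixed has no zero in $\R^n_+\setminus\{0\}$, which gives $1^\circ$.

If $v\in\mathcal A$ and $R\in\Omega_n$, then $vR$ either belongs to $\mathcal A$ or is not mixed. In both cases $v$ has no zero on the open convex set $R({\rm int}\,\Gamma)$. This gives $2^\circ$.
\end{proof}

\section{Proof of the Main Results}

\subsection{Proof of Theorem 1}

Let $R_1,R_2,\dots$ be any sequence in $\Omega_n$. Let $k$ be the largest level that occurs infinitely often, and choose $m_0$ so that $R_m$ has level at most $k$ for all $m>m_0$. For $m\ge m_0$, the first $k$ columns of $M_m$ span one fixed rational subspace $V$. The cones $M_m\R^k_+$ are nested, so they have a common point $x\in\Delta_n$. The sequence is an expansion of this $x$.

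If $vx=0$, then $vM_m$ is $k$-mixed for all $m\ge m_0$. Lemma \ref{growth}, applied to $vM_{m_0}$, gives
\begin{equation}\label{zero}
\|vM_m\|_{(k)}\longrightarrow0 .
\end{equation}
If $v$ is an integer vector, the first $k$ entries of $vM_m$ are therefore eventually zero, and $v$ vanishes on $V$. So $V$ is the smallest rational subspace containing $x$, and $x$ has rank $k$.

Next take $v=e_i^T-x_i(1,\dots,1)$. Then $vx=0$, $\|v\|_\infty\le1$, and $vu=u_i-s(u)x_i$ for every $u$. The Main Lemma gives $\|u-s(u)x\|_\infty\le C$ for every column $u$ of every $M_m$. For the first $k$ columns, \eqref{zero} gives $u-s(u)x\to0$, and hence $u/s(u)\to x$. For $j>k$ and $m>m_0$, the $m$th step adds to the $j$th column the nonzero vector $w_jM_{m-1}y_m\in\N^n$. So $s(u)\to\infty$ for these columns, and again $u/s(u)\to x$.

A point of $\Delta_n$ in the cone of $M_m$ is a convex combination of the vectors $u/s(u)$. Hence $x$ is the only point of $\Delta_n$ that has the given expansion. This proves the last assertion of the theorem, together with $1^\circ$ and $2^\circ$, with $r=k$.

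Finally, for $m\ge m_0$ we have $x^{(m)}\in\R^r_+$. This vector has rank $r$, so its first $r$ coordinates are linearly independent over $\Q$, and in particular positive. An integer vector $v$ is therefore a relation for $x$ iff the first $r$ entries of $vM_m$ vanish. This means that $v$ is an integer combination of the last $n-r$ rows of $M_m^{-1}$, which proves $3^\circ$. \qed

\subsection{Proof of $1^\circ$ and $2^\circ$ in Theorem 2}

\emph{Proof of $1^\circ$.} Given Theorem 1, this is Yao's argument \cite{Yao}. Let $f$ be PD of degree $d$, and suppose that it is not positively terminating. Nonnegativity of the coefficients is preserved by substitution. So by K\"onig's lemma there is an infinite sequence along which every $f(M_mX)$ has a negative coefficient. It is an expansion of some $x\in\Delta_n$. Let $D_m$ be the positive diagonal matrix that makes $M_mD_m$ column stochastic. By Theorem 1,
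\[
f(M_mD_mX)\longrightarrow f(x)\,s(X)^d .
\]
All coefficients of the limit are positive, and $D_m$ does not change the signs of coefficients. This is a contradiction.

A PSD form is clearly not negatively terminating. If $f(x)<0$ for some $x\in\Delta_n$, take an expansion of $x$. The direction of $M_m(1,\dots,1)^T$ tends to $x$, so $f$ is negative at this point for large $m$.

\medskip
\noindent\emph{Proof of $2^\circ$.} An inductive family satisfies the hypotheses of Lemma \ref{descent}. Its members are thus nonnegative on $\N^n$, and PSD by homogeneity and continuity.

Now let $f$, of degree $d$, be positively terminating for a rational substitution set. Then there are finitely many invertible rational matrices $N_i$ whose cones cover $\R^n_+$, such that each $f(N_iX)$ has nonnegative coefficients. Apply Lemma \ref{chambers} to the rows of the matrices $N_i^{-1}$, scaled to be integral. An interior point of a chamber lies in some cone $N_i\R^n_+$. By $1^\circ$ of that lemma, the whole chamber lies in this cone.

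For a form $g$ of degree $d$, let $\tilde g$ be the symmetric $d$-linear form with $\tilde g(X,\dots,X)=g(X)$. Let $\mathcal K$ be the set of all $g$ such that $\tilde g(u_1,\dots,u_d)\ge0$ whenever $u_1,\dots,u_d$ lie in a common chamber. It suffices to test the extreme rays of the chambers, so $\mathcal K$ is a polyhedral cone.

The coefficients of $f(N_iX)$ are positive multiples of the values of $\tilde f$ on the columns of $N_i$. Hence $f\in\mathcal K$. Every member of $\mathcal K$ is nonnegative at each $e_i$. By $2^\circ$ of Lemma \ref{chambers}, $g\in\mathcal K$ implies $g(RX)\in\mathcal K$ for all $R\in\Omega_n$. Therefore $f$, together with a finite set of generators of $\mathcal K$, is an inductive family. \qed

\subsection{Algorithm, proof of $3^\circ$ in Theorem 2, and a corollary}

Write an integer polynomial of degree at most two as
\[
g=c+\sum_ia_ix_i+\sum_ib_i\binom{x_i}{2}+\sum_{i<j}b_{ij}x_ix_j ,
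\]
and let $[g]$ be the integer vector of these coefficients. If $[g]\ge[h]$ entrywise, then $g\ge h$ on $\N^n$. The algorithm below is SDS with descent. Its comparison of a node with its ancestors is borrowed from Karp and Miller \cite{KM}.

\medskip
\noindent{\bf Algorithm (DSDS)}

\noindent Input: $f\in\Z[x_1,\dots,x_n]$ of degree at most two.

\noindent Output: ``$f\ge0$ on $\N^n$'', or a point of $\N^n$ at which $f<0$.
\begin{enumerate}
\item[D1.] Start a tree with root $f$. Treat its nodes in order of increasing depth.
\item[D2.] For the next untreated node $g=f(MX)$:
\begin{enumerate}
\item[D21.] If $g(ke_i)<0$ for some $i$ and some $k\in\N$, output $kMe_i$ and stop. (This is a test on $n$ quadratics in one variable.)
\item[D22.] If $[g]\ge0$, or $[g]\ge[h]$ for a proper ancestor $h$ of $g$, close the node.
\item[D23.] Otherwise expand the node, giving it the children $g(RX)$, $R\in\Omega_n$.
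\end{enumerate}
\item[D3.] If an untreated node remains, go to D2. Otherwise output ``$f\ge0$ on $\N^n$''.
\end{enumerate}

\noindent\emph{Proof of $3^\circ$.} An output of D21 is clearly correct. Suppose that D21 never applies, in a finite or an infinite run. The set of expanded nodes then satisfies the hypotheses of Lemma \ref{descent}. Indeed, a child of an expanded node is itself expanded, or is nonnegative on $\N^n$, or is bounded below there by an expanded ancestor. The root is either expanded or has $[f]\ge0$. So $f\ge0$ on $\N^n$.

It remains to show that the tree is finite when $f\ge0$ on $\N^n$. In that case the quadratic part $Q$ of $f$ is PSD. Let $u_1,\dots,u_n$ be the columns of a product $M$. The coefficients of $f(MX)$ satisfy
\[
c=f(0),\qquad a_i=f(u_i)-f(0)\ge-f(0),\qquad b_i=2Q(u_i)\ge0,\qquad b_{ij}=2\tilde Q(u_i,u_j).
\]
To bound the last one, order the two columns so that $\lambda=s(u_j)/s(u_i)\ge1$. The factors of $M$ begin an expansion of the point $u_i/s(u_i)$. By $1^\circ$ of Theorem 1, the vector $d=u_j-\lambda u_i$ has $\|d\|_\infty\le C$. Then
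\[
2\lambda\,\tilde Q(u_i,u_j)=Q(u_j)+\lambda^2Q(u_i)-Q(d)\ge-\max_{\|d'\|_\infty\le C}|Q(d')| .
\]
So all entries of $[f(MX)]$ are integers bounded below by a constant independent of $M$.

By Dickson's lemma, an infinite sequence of such vectors contains a term that is entrywise at least some earlier term. Hence D22 allows no infinite branch, and the tree is finite by K\"onig's lemma. Finally, a form is nonnegative on $\N^n$ iff it is PSD. \qed

\medskip
We record three further properties of the continued fraction algorithm.

\begin{corollary}
$1^\circ$ If an expansion of $x\ne0$ contains $\nu$ matrices of level $n$, then every nonzero integer relation for $x$ has $\|v\|_\infty\ge2^\nu/C$.

$2^\circ$ Let $M$ be a product of matrices of $\Omega_n$ with $\nu\ge1$ factors of level $n$. Its characteristic polynomial is irreducible over $\Q$, and all its eigenvalues other than the Perron root have modulus at most $2^{-\nu}$.

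$3^\circ$ Let $R(x)$ be the first matrix of $\Omega_n$ whose cone contains $x$. The map $x\mapsto R(x)^{-1}x$ has a finite Markov partition into rational cones. That is, $R(x)$ is a constant $R$ on the interior of each piece $\Gamma$, and $R^{-1}\Gamma$ is a union of pieces.
\end{corollary}

\begin{proof}
For $1^\circ$, apply the Main Lemma to the nonzero integer vector $vM_m$.

For $2^\circ$, let $x\ge0$ be a Perron eigenvector of $M$. The hyperplane $\{v:vx=0\}$ is invariant under $M$, and on it $\|vM^k\|_\infty\le C2^{-k\nu}\|v\|_\infty$ for all $k$. This bounds the other $n-1$ eigenvalues. A nonconstant monic integer factor that omitted the Perron root would have a nonzero constant term of modulus less than $1$, which is impossible.

For $3^\circ$, apply Lemma \ref{chambers} to the rows of the matrices $R^{-1}$, $R\in\Omega_n$. Part $1^\circ$ of that lemma makes $R(x)$ constant inside each chamber $\Gamma$. By part $2^\circ$, a chamber whose interior meets $R^{-1}\Gamma$ is contained in $R^{-1}\Gamma$.
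\end{proof}

\section{Comparison with the Earlier Substitutions and Examples}

We first show that the stopping rule of Definition 3.1 is not enough, for either kind of matrix.

\begin{proposition}
Let $n\ge3$, and let $\Omega$ be a substitution set that is unimodular or consists of column stochastic matrices. Then there is an integer row vector $v$ such that $(vX)^2$ is not positively terminating for $\Omega$.
\end{proposition}

\begin{proof}
The form $(vMX)^2$ has nonnegative coefficients iff $vM$ has no two entries of strictly opposite signs. Say that $v$ is \emph{resolved} at depth $m$ if this holds for all products $M$ of length $m$. It is then resolved at all greater depths. Suppose that every integer $v$ is resolved at some depth.

Let $\Omega$ be column stochastic, and let $\mathcal O\subset\R$ be the ring generated by its entries. This ring is finitely generated, so its quotient by a maximal ideal is a finite field. If $p$ is the characteristic of that field, then $1/p\notin\mathcal O$. Take
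\[
v=(p-1,-1,0,\dots,0),\qquad x=(1/p,\,1-1/p,\,0,\dots,0)^T .
\]
At a depth where $v$ is resolved, $x$ is a positive combination of some columns of a product. These columns lie on the edge $[e_1,e_2]$, and $v$ vanishes on them. So they equal $x$, and $1/p\in\mathcal O$. This is a contradiction.

Now let $\Omega$ be unimodular. Choose a depth at which all the forms $x_i-2x_k$ are resolved. For each $j$, some product $N_j$ of that length has a cone containing $e_j+\delta\sum_{i\ne j}e_i$ for arbitrarily small $\delta>0$. This cone contains $e_j$, so $e_j$ is a column of $N_j$. On the cone we have $x_i\le2x_k$ for all $i,k\ne j$. Hence every other column of $N_j$ is positive in all rows except possibly row $j$. Let $K$ be the largest entry of the matrices $N_j$.

Let $P_0$ be the identity matrix, and let $P_{t+1}=P_tN_j$, where $j$ is the position of $e_1$ among the columns of $P_t$. Then $e_1$ is a column of every $P_t$. For any other column $u$, put $u'=u_2+\dots+u_n$. Each such column of $P_{t+1}$ is a positive integer combination of the $n-1\ge2$ such columns of $P_t$, plus at most $Ke_1$. So $u'\ge2^t$ in $P_t$, and the largest ratio $u_1/u'$ grows by at most $K2^{-t-1}$ from $P_t$ to $P_{t+1}$. Thus $u_1\le Ku'$ for all $t$.

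The vector $v=(1,-K-1,\dots,-K-1)$ is therefore positive on one column of each $P_t$ and negative on the others. It is never resolved, a contradiction.
\end{proof}

Table 1 compares the three substitutions for $n\ge3$. The failure of $A_n$ on PD forms is noted in \cite{Yao}. In the last row, the entry for $T_n$ follows from the proof above, and the entry for $A_n$ from Example 1.

\begin{center}
{\bf Table 1}\\[1mm]
\begin{tabular}{|l|c|c|c|}\hline
Property & $A_n$ (Yang) & $T_n$ (Yao) & $\Omega_n$\\\hline
Preserves the integer lattice & Yes & No & Yes\\\hline
Terminates on every PD form & No & Yes & Yes\\\hline
Finds every integer relation & No & No & Yes\\\hline
\end{tabular}
\end{center}

\begin{example}
Let $\varphi$ be the golden ratio and $x=(10,\varphi,1)^T$. This vector has the relation $(1,0,-10)$. Under Yang's substitution, the two small coordinates run through Euclid's algorithm and never vanish. The large coordinate loses $\varphi+1+\varphi^{-1}+\dots=\varphi^3<5$ in total. No coordinate ever becomes zero, so the relation is not found. By Theorem 1, every expansion by $\Omega_3$ finds it. For $n>3$, append zero coordinates.
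\end{example}

\begin{example}
The descent rule alone does not repair $A_3$. Let $f=(3x_2+3x_3-x_1)^2$. One of Yang's matrices sends the row vector $(-1,a,b)$ to $(-1,b-1,a+b-1)$. Repeating it gives
\[
(-1,3,3)\to(-1,2,5)\to(-1,4,6)\to(-1,5,9)\to\cdots .
\]
Along this branch the coefficient of $x_1x_3$ is $-2b$, which decreases strictly. So D22 never applies. With $\Omega_3$, the algorithm halts on $f$ by Theorem 2.
\end{example}

The problems in $3^\circ$ of Theorem 2 were already known to be decidable; see \cite{XY} for real variables and \cite{DDM} for integer variables. Hou and Shao \cite{HS} also turned Yao's method into a decision procedure for integer forms, by bounding the number of steps in advance. What is new in Theorem 2 is that one fixed set of integer substitutions suffices, with no step bound supplied from outside. Some restriction on the degree is unavoidable in $3^\circ$, since nonnegativity on $\N^n$ is undecidable in degree four for large $n$ \cite{Jones}.

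Three questions remain open here. The set $\Omega_n$ comes from a compactness argument and has very large entries, and we have no small explicit version. Its cones may overlap, and we do not know whether the Main Lemma can hold for cones with disjoint interiors in every dimension. Finally, we have not decided whether Proposition 5.1 extends to all rational substitution sets.

\end{document}
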